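# Kolmogorov's Problem on Tables of Random Numbers, Solved to Within One Selection Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolmogorov introduced his inequality for Bernoulli averages to estimate the largest number $\tau$ of selection rules against which a table of random digits always exists. For his rules, which may read a table in any order, and for tables of unrestricted length, we prove that $|\tau-1/K|\le 1$ whenever $K>0$. Here $K$ is the least probability, over all coins, that the running average leaves the prescribed interval at some time $k\ge n$. A corresponding formula holds when the digits have unequal nominal probabilities. We also construct three rules such that, for every infinite binary sequence, one of the three selected subsequences has deviations at least as large as those in the law of the iterated logarithm.

*Keywords and phrases:* Kolmogorov inequalities, Bernoulli random variables, tables of random numbers, selection rules.

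## 1. Introduction

Let $\bar X_k$ be the average of the first $k$ of a sequence of independent Bernoulli variables with mean $p$. The inequality

$$P\Big(\sup_{k\ge n}|\bar X_k-p|>\epsilon\Big)\le 2e^{-2n\epsilon^2(1-\epsilon)}$$

goes back to Kolmogorov (1963). It was refined by Banjevic (1985), Young, Seaman and Marco (1987), Turner, Young and Seaman (1992) and Christofides (1994). Unequal means were studied by Turner, Young and Seaman (1995) and Mavrikiou (2007).

Kolmogorov used the inequality to attack the following problem. How many selection rules can a finite table of digits be guaranteed to withstand? We state the problem so as to allow unequal means.

Fix an integer $n\ge1$, a number $0<\epsilon<\frac12$ and a nonempty set $\mathcal P\subseteq[0,1]$. A *frame* is a finite set $B$ of positions, each position $j$ being labelled with a nominal probability $p_j\in\mathcal P$. A *table* is an element $t\in\{0,1\}^B$.

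A *rule* is a deterministic procedure that opens positions one at a time, none of them twice. From the entries already seen, it decides whether to stop, which position to open next, and whether the entry about to be opened is *selected*. The rule *rejects* $t$ if, for some $k\ge n$, its first $k$ selected positions $j_1,\dots,j_k$ satisfy

$$\Big|\frac1k\sum_{i=1}^k(t_{j_i}-p_{j_i})\Big|>\epsilon .$$

Since a rule may stop at the first such $k$, it would be equivalent to test only its complete selection. Let $\tau(n,\epsilon,\mathcal P)$ be the supremum of the integers $r$ such that, for any $r$ rules on any frame, some table is rejected by none of them. Kolmogorov's case is $\mathcal P=\{p\}$.

For $q:\mathcal P\to[0,1]$, let $P_q$ make the entries independent with $P_q(t_j=1)=q(p_j)$. Define

$$K(n,\epsilon,\mathcal P)=\inf_q\ \sup_R\ P_q(R\text{ rejects}),$$

where $R$ ranges over all rules on all frames. If $\mathcal P=\{p\}$, the successive selected entries are independent Bernoulli variables with mean $q$, so

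$$K(n,\epsilon,\{p\})=\inf_{0\le q\le1}P_q\Big(\sup_{k\ge n}|\bar X_k-p|>\epsilon\Big). \tag{1}$$

Kolmogorov bounded $\tau$ from below by tossing coins and adding the rejection probabilities. His lower and upper estimates for $\ln\tau$ at $p=\frac12$ had the orders $n\epsilon^2$ and $n\epsilon$, and he left the gap open. Muchnik and Semenov (2003) closed this gap by showing that $2n\epsilon^2$ is the leading term of $\ln\tau$ for small $\epsilon$ and large $n$. Theirs is the closest earlier result that we know of. Being an estimate of the logarithm, it does not give the order of magnitude of $\tau$.

We determine $\tau$ itself. For all $n$, $\epsilon$ and $\mathcal P$ as above with $K>0$,

$$\Big|\,\tau(n,\epsilon,\mathcal P)-\frac1{K(n,\epsilon,\mathcal P)}\Big|\le1,$$

and $\tau=\infty$ if $K=0$ (Theorem 3.2). For equal probabilities, therefore, Kolmogorov's problem is equivalent, up to one rule, to evaluating the maximal probability (1). The result follows from a covering theorem for arbitrary tests (Theorem 3.1). That theorem also shows that Ville's construction of sequences with abnormally small fluctuations, which works against finitely many rules reading from left to right, fails against three of Kolmogorov's rules (Theorem 3.4).

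## 2. Preliminaries

We need four lemmas. The first exchanges the infimum and the supremum in the definition of $K=K(n,\epsilon,\mathcal P)$.

**Lemma 2.1**

*If $0<\kappa<K$, there is a rule $R$ on some frame such that $P_q(R\text{ rejects})>\kappa$ for every $q$.*

**Proof:** Take $\kappa<\kappa'<K$. As $R$ varies, the open sets $\{q:P_q(R\text{ rejects})>\kappa'\}$ cover the compact space $[0,1]^{\mathcal P}$. Choose a finite subcover $O_1,\dots,O_s$, given by rules $R_1,\dots,R_s$ on disjoint frames. These frames use a finite set $\mathcal P_0$ of labels, so the $O_l$ may be regarded as an open cover of $[0,1]^{\mathcal P_0}$. There is $\gamma>0$ such that every closed ball of radius $\gamma$ in this cube, in the maximum norm, lies in some $O_l$.

Add $M$ new positions for each label in $\mathcal P_0$. The rule $R$ opens them without selecting and computes the vector $\hat q$ of frequencies of ones. It then runs an $R_l$ for which $O_l$ contains the ball of radius $\gamma$ about $\hat q$. By independence and Chebyshev's inequality,

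$$P_q(R\text{ rejects})\ge\kappa'\Big(1-\frac{|\mathcal P_0|}{4M\gamma^2}\Big).$$

For large $M$ this exceeds $\kappa$. ∎

The next lemma shows that several procedures can almost avoid failing together, once their success probabilities add up to more than one. The device of looking just beyond the last index seen in the other columns comes from the folklore puzzle of the infinitely many boxes; see Glazer (2022).

**Lemma 2.2**

*Let $r,L,A$ be positive integers. There are $r$ deterministic procedures, acting on a sequence of $A$ binary $L\times r$ matrices, with the following properties.*

*The $i$th procedure opens some entries, and then either gives up or points to an unopened entry in column $i$ of one of the matrices.*

*Suppose that all entries are independent, that those in column $i$ equal $1$ with probability $\kappa_i\le\theta<1$, and that $\sum_i\kappa_i\ge\sigma>1$. Then the probability that no procedure points to a $1$ is at most*

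$$\sigma^{-L}+\exp\{-A(1-\theta)^{rL}\}.$$

**Proof:** Consider words $w=i_1\cdots i_c$ over $\{1,\dots,r\}$ with $0\le c\le L$ and no two adjacent letters equal. Let $M_w$ be the matrix with ones exactly at $(1,i_1),\dots,(c,i_c)$. Call these matrices *staircases*. The empty word gives the zero matrix.

Procedure $i$ examines the matrices in order. In each it opens all entries outside column $i$. Let $c$ be the last row in which it finds a $1$, with $c=0$ if there is none.

- If $c=L$, it moves to the next matrix.
- If $c<L$, it opens all remaining entries except $(c+1,i)$. If a $0$ there would produce $M_w$ for a word $w$ of length $c$, it points to $(c+1,i)$ and stops. Otherwise it moves on.

It gives up if the matrices are exhausted.

When procedure $i$ points, the word $w$ does not end in $i$, so the matrix is $M_w$ or $M_{wi}$. Hence no procedure stops before the first staircase. If the first staircase is $M_{wi}$, then procedure $i$ finds $c=|w|$ and points to a $1$. Failure therefore requires that there be no staircase, or that the first one be the zero matrix.

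A given matrix is zero with probability $\pi_0=\prod_i(1-\kappa_i)^L\ge(1-\theta)^{rL}$. It equals $M_w$ with probability

$$\pi_0\prod_{s=1}^c\frac{\kappa_{i_s}}{1-\kappa_{i_s}}.$$

For $c\ge1$, let $Z_c(i)$ be the sum of the last product over the words of length $c$ that end in $i$. Put $Y_c=\sum_i(1-\kappa_i)Z_c(i)$ and $\sigma'=\sum_i\kappa_i$. Then $Y_1=\sigma'$ and

$$(1-\kappa_i)Z_{c+1}(i)=\kappa_i\sum_{j\ne i}Z_c(j).$$

Summing over $i$ and using $\sigma'>1$ gives

$$Y_{c+1}=\sum_j(\sigma'-\kappa_j)Z_c(j)\ge\sigma'Y_c .$$

The probability $\pi$ of a staircase thus satisfies $\pi\ge\pi_0Y_L\ge\pi_0\sigma^L$. The failure probability is at most $\pi_0/\pi+(1-\pi)^A$, which gives the bound. ∎

Now fix a nonempty frame $B$ and events $E_1,\dots,E_r\subseteq\{0,1\}^B$ such that

$$\sum_{i=1}^rP_q(E_i)>1\qquad\text{for every } q:\mathcal P\to[0,1]. \tag{2}$$

A *search* on another frame $X$ is a deterministic procedure that opens positions without selecting any. It then either gives up or names a label-preserving injection $\phi:B\to X$ whose image is entirely unopened. A *team* is an $r$-tuple of searches. The team *succeeds* on $x\in\{0,1\}^X$ if, for some $i$, its $i$th search names a map $\phi$ with $x\circ\phi\in E_i$. Otherwise it *fails*.

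**Lemma 2.3**

*Under (2) there is a positive integer $C$ with the following property. For each $0<\eta\le\frac12$ there are a nonempty frame $X$ with $|X|\le\eta^{-C}$ and a random team on $X$ whose failure probability is at most $\eta$ on every fixed table $x\in\{0,1\}^X$.*

**Proof:** The sum in (2) is continuous in finitely many coordinates of $q$, so its minimum exceeds $1$. Choose $\theta<1<\sigma$ such that $\theta\sum_iP_q(E_i)\ge\sigma$ for all $q$. Put

$$L=\Big\lceil\frac{\ln(3/\eta)}{\ln\sigma}\Big\rceil,\qquad A=\big\lceil(1-\theta)^{-rL}\ln(3/\eta)\big\rceil,\qquad D=ALr|B|,\qquad M=\lceil3D^2/\eta\rceil .$$

Let $X$ have $M$ positions of each label occurring in $B$. Since $L=O(\ln(1/\eta))$ and $1/\eta\ge2$, we have $|X|\le\eta^{-C}$ for a constant $C$ independent of $\eta$.

Consider the $ALr$ cells of the matrices in Lemma 2.2. For each cell $\nu$ and each $j\in B$, draw $\phi_\nu(j)$ uniformly from the positions of $X$ labelled $p_j$. Also *mark* each cell with probability $\theta$. All these choices are independent.

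Fix $x$. Give a cell $\nu$ in column $i$ the value $1$ if it is marked and $x\circ\phi_\nu\in E_i$, and the value $0$ otherwise. Let $q(p)$ be the frequency of ones in $x$ among the positions labelled $p$. Each $x\circ\phi_\nu$ has law $P_q$. The cell values are therefore independent, with $\kappa_i=\theta P_q(E_i)$, and Lemma 2.2 applies.

If two of the $D$ drawn positions coincide, all searches give up. This has probability at most $D^2/M\le\eta/3$. Otherwise search $i$ imitates procedure $i$. It opens $\phi_\nu(B)$ when the procedure opens cell $\nu$, and it names $\phi_\nu$ when the procedure points to $\nu$. If the procedure points to a $1$, the team succeeds. By Lemma 2.2, the total failure probability is at most $\eta/3+\eta/3+\eta/3$. ∎

The last lemma lets one rule select a nearly constant word from every member of a large list. It uses the standard idea of separating distant strings by a random set of coordinates.

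**Lemma 2.4**

*Let $a,d,\ell$ be positive integers with $2a\le\ell$, and let $T\subseteq\{0,1\}^\ell$ satisfy $|T|^2\le(\ell/2a)^d$. There is a rule that opens all $\ell$ positions and always selects at most $a$ entries. On every $y\in T$ it selects exactly $a$ entries, all but at most $d$ of which are equal.*

**Proof:** Let $U$ be a uniformly random set of $2a$ positions. Two strings that differ in at least $d$ places agree outside $U$ with probability at most $(2a/\ell)^d$. There are at most $|T|^2/2$ pairs in $T$. We can therefore fix $U$ so that any two members of $T$ that agree outside $U$ differ in fewer than $d$ places.

The rule opens the positions outside $U$ without selecting. If some member of $T$ agrees with what it has seen, it takes the first such member $y'$ and selects $a$ positions of $U$ on which $y'$ is constant. In either case it then opens the remaining positions without selecting. If $y\in T$, then $y'$ exists and differs from $y$ in fewer than $d$ places. ∎

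## 3. Main Results

The first theorem removes both the randomness and the error from Lemma 2.3, at the cost of one further rule. The team reads its random choices from the table itself. The further rule predicts these choices whenever they are bad.

**Theorem 3.1**

*Assume (2), and let $h$ be a positive integer, $\delta>0$ and $p_0\in\mathcal P$. There are a frame, a team on it, and a rule $R_0$ that selects only positions labelled $p_0$, with the following property. On every table on which the team fails, $R_0$ selects at least $h$ entries, and all but a fraction at most $\delta$ of them are equal.*

**Proof:** Let $C$ be as in Lemma 2.3. Choose an integer $b\ge2/\delta$ and put

$$C_1=9bC,\qquad d=\max(4C_1,h),\qquad a=bd .$$

Choose an integer $m\ge a$ with $2^{m/2}\ge4a$, and put

$$\ell_1=8bm,\qquad \ell_2=2^{m-1},\qquad \eta=2^{-\ell_1-1}.$$

Lemma 2.3 gives a random team on a frame $X$ of size

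$$N\le2^{C(8bm+1)}\le2^{C_1m}.$$

Our frame consists of $X$ and two further blocks, of lengths $\ell_1$ and $\ell_2$, labelled $p_0$. We write a table as $(x,y,z)$, with $x\in\{0,1\}^X$, $y\in\{0,1\}^{\ell_1}$ and $z\in\{0,1\}^{\ell_2}$.

*The team.* For each pair $(y,z)$, take an independent copy $\mathcal S_{y,z}$ of the random team. Define

$$T(x,z)=\{y:\mathcal S_{y,z}\text{ fails on }x\},\qquad T(x)=\{z:|T(x,z)|\ge2^m\}.$$

For fixed $x$ and $z$, independence and a union bound over sets of $2^m$ strings $y$ give

$$P\big(z\in T(x)\big)\le(2^{\ell_1}\eta)^{2^m}=2^{-2^m}.$$

For fixed $x$, these events are independent as $z$ varies. Hence

$$P\big(|T(x)|\ge N\big)\le\big(2^{\ell_2}\,2^{-2^m}\big)^N=2^{-N2^{m-1}}<2^{-N}.$$

There are only $2^N$ strings $x$. We can therefore fix all the teams $\mathcal S_{y,z}$ so that

$$|T(x)|<N\qquad\text{for every }x. \tag{3}$$

The $i$th search of the final team opens $y$ and $z$, and then runs the $i$th search of $\mathcal S_{y,z}$ on $X$. This team fails on $(x,y,z)$ exactly when $y\in T(x,z)$.

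*The further rule.* The rule $R_0$ first opens all of $x$ without selecting, and so learns $T(x)$. We have $\ell_2/2a\ge2^{m/2}$, and by (3)

$$|T(x)|^2\le2^{2C_1m}\le(\ell_2/2a)^d .$$

So $R_0$ can run on the block $z$ the rule of Lemma 2.4 for the list $T(x)$, with parameters $(a,d,\ell_2)$. It then knows $z$, and it stops if $z\in T(x)$.

If $z\notin T(x)$, then

$$|T(x,z)|^2<4^m=(\ell_1/2bm)^m .$$

In this case $R_0$ runs on the block $y$ the rule of Lemma 2.4 for the list $T(x,z)$, with parameters $(bm,m,\ell_1)$, and stops.

*Verification.* Suppose that the team fails, so that $y\in T(x,z)$.

If $z\in T(x)$, then $R_0$ selects $a\ge h$ entries, and all but at most $d=a/b\le\delta a$ of them are equal.

If $z\notin T(x)$, then $R_0$ selects at most $a\le m$ entries from $z$, followed by exactly $bm\ge h$ entries from $y$. All but at most $m$ of the latter are equal. In total it selects at least $bm$ entries, with at most $2m\le\delta bm$ exceptions. ∎

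We can now determine Kolmogorov's number.

**Theorem 3.2**

*Let $n\ge1$, $0<\epsilon<\frac12$ and $\emptyset\ne\mathcal P\subseteq[0,1]$, and write $K=K(n,\epsilon,\mathcal P)$. If $K=0$, then $\tau(n,\epsilon,\mathcal P)=\infty$. If $K>0$, then*

$$\lceil1/K\rceil-1\le\tau(n,\epsilon,\mathcal P)\le\lfloor1/K\rfloor+1 .$$

*Equivalently, $|\tau(n,\epsilon,\mathcal P)-1/K|\le1$.*

**Proof:** The lower bound is Kolmogorov's argument. If $rK<1$, choose $q$ with $r\sup_RP_q(R\text{ rejects})<1$. For any $r$ rules, a table drawn from $P_q$ is then rejected by none of them with positive probability. This also settles the case $K=0$.

Let $K>0$. Then some $p_0\in\mathcal P$ satisfies $\epsilon<p_0<1-\epsilon$. Indeed, otherwise we could choose $q(p)\in\{0,1\}$ within $\epsilon$ of each $p\in\mathcal P$, and every rule would reject with $P_q$-probability zero.

Put $r=\lfloor1/K\rfloor+1$, so that $1/r<K$. By Lemma 2.1 there is a rule $R$ on a frame $B$ whose rejection event $E$ satisfies $P_q(E)>1/r$ for every $q$. Thus (2) holds with $E_1=\dots=E_r=E$. Apply Theorem 3.1 with $h=n$ and

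$$0<\delta<\min(p_0,1-p_0)-\epsilon .$$

For $1\le i\le r$, let $R_i$ perform the $i$th search. If the search names $\phi$, then $R_i$ runs $R$ on the unopened copy $\phi(B)$. The search selects nothing and $\phi$ preserves labels, so one of $R_1,\dots,R_r$ rejects whenever the team succeeds.

If the team fails, $R_0$ selects at least $n$ entries labelled $p_0$. Their average is at most $\delta$ or at least $1-\delta$, so $R_0$ rejects. Every table is thus rejected by one of $r+1$ rules, and $\tau\le r$. ∎

To make the answer explicit, write

$$H(u,q)=u\ln\frac uq+(1-u)\ln\frac{1-u}{1-q},\qquad I(\epsilon)=H\big(\tfrac12+\epsilon,\tfrac12\big)=2\epsilon^2+\tfrac43\epsilon^4+\cdots .$$

**Theorem 3.3**

*Let $0<\epsilon<\frac12$.*

*(a) For a fair coin and every $n\ge1$,*

$$\Big|\,\tau\big(n,\epsilon,\{\tfrac12\}\big)-\frac1{P\big(\sup_{k\ge n}|\bar X_k-\frac12|>\epsilon\big)}\Big|\le1 .$$

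*(b) Fix $\epsilon<p<1-\epsilon$. Let $q^*\in(p-\epsilon,p+\epsilon)$ be the unique solution of $H(p-\epsilon,q^*)=H(p+\epsilon,q^*)$, and let $J$ be the common value. As $n\to\infty$, the number $\tau(n,\epsilon,\{p\})$ lies between two positive constant multiples of $\sqrt n\,e^{nJ}$, with constants depending on $p$ and $\epsilon$.*

*(c) For every $\mathcal P$ and $n$,*

$$\tau(n,\epsilon,\mathcal P)\ge\tfrac12e^{nI(\epsilon)}-1 .$$

*If $\frac12\in\mathcal P$, then $n^{-1}\ln\tau(n,\epsilon,\mathcal P)\to I(\epsilon)$.*

**Proof:** (a) We show that the infimum in (1) is attained at $q=\frac12$. For $q\in\{0,1\}$ the probability equals $1$, so let $0<q<1$ and $S_k=\sum_{i\le k}(2X_i-1)$.

Given $|S_1|,\dots,|S_k|$ with $|S_k|=v\ge1$, reflection of the current excursion shows that $S_k>0$ with probability $q^v/(q^v+(1-q)^v)$. Thus $|S_k|$ is a Markov chain that steps up from $v\ge1$ with probability

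$$\frac{q^{v+1}+(1-q)^{v+1}}{q^v+(1-q)^v}\ge\frac12,$$

and steps up from $0$ with certainty. The chains for $q$ and for $\frac12$ always have the same parity, so they cannot cross without meeting. They can therefore be coupled so that the first is never below the second. Theorem 3.2 now gives (a).

(b) By Stirling's formula and the geometric decay of the binomial terms in each tail, both $P_{q^*}(\bar X_k>p+\epsilon)$ and $P_{q^*}(\bar X_k<p-\epsilon)$ have exact order $k^{-1/2}e^{-kJ}$. Summing over $k\ge n$ gives $K=O(n^{-1/2}e^{-nJ})$.

Conversely, $P_q(\bar X_n>p+\epsilon)$ increases with $q$, and $P_q(\bar X_n<p-\epsilon)$ decreases. So $K$ is at least the smaller of these two probabilities at $q^*$. Hence $K$ has exact order $n^{-1/2}e^{-nJ}$, and Theorem 3.2 applies.

(c) We use the exponential method of Hoeffding (1963), with coins moved away from their nominal probabilities. Put

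$$s=\ln\frac{1+2\epsilon}{1-2\epsilon},\qquad\psi=\cosh(s/2),$$

so that $s\epsilon-\ln\psi=I(\epsilon)$. For $p\in\mathcal P$, define

$$\alpha=\psi e^{sp}-1,\qquad\beta=\psi e^{s(1-p)}-1,\qquad q(p)=\frac\alpha{\alpha+\beta}.$$

Both $\alpha$ and $\beta$ are positive. The arithmetic-geometric mean inequality gives $\alpha+\beta\ge2\psi e^{s/2}-2=e^s-1$. If $Y$ is Bernoulli with mean $q(p)$, it follows that

$$Ee^{s(Y-p)}\le e^{-sp}(1+\alpha)=\psi,\qquad Ee^{-s(Y-p)}\le e^{-s(1-p)}(1+\beta)=\psi .$$

Run any rule under $P_q$. Let $k$ be the number of entries selected so far, and let $\Sigma$ be the sum of $t_j-p_j$ over them. Then $e^{s\Sigma}\psi^{-k}$ and $e^{-s\Sigma}\psi^{-k}$ are nonnegative supermartingales starting at $1$. If the rule rejects, one of them reaches $e^{nI(\epsilon)}$. The maximal inequality gives $K\le2e^{-nI(\epsilon)}$, and the lower bound follows from Theorem 3.2.

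If $\frac12\in\mathcal P$, then $\tau(n,\epsilon,\mathcal P)\le\tau(n,\epsilon,\{\frac12\})$. Part (b), where $J=I(\epsilon)$ for $p=\frac12$, completes the proof. ∎

Rules act on infinite sequences in the same way as on tables. Given $r$ rules that read from left to right, the construction of Ville (1939) produces a sequence on which every selected subsequence $x_1,x_2,\dots$ satisfies

$$\Big|\sum_{i\le k}\big(x_i-\tfrac12\big)\Big|\le2^r\qquad\text{for all }k; \tag{4}$$

see Lieb, Osherson and Weinstein (2006, Section 2). For Kolmogorov's rules nothing of this kind is possible.

**Theorem 3.4**

*There are three rules, each selecting infinitely many entries from every infinite binary sequence, with the following property. For every infinite binary sequence, at least one of the three selected subsequences $x_1,x_2,\dots$ satisfies*

$$\limsup_{k\to\infty}\frac{\big|\sum_{i\le k}(x_i-\frac12)\big|}{\sqrt{\frac12k\ln\ln k}}\ge1 .$$

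*The constant $1$ cannot be increased.*

**Proof:** Take $\mathcal P=\{\frac12\}$. For $m\ge3$, call a word *$m$-good* if it has a prefix $x_1\cdots x_k$ with $k\ge m$ for which the displayed ratio exceeds $1-1/m$.

The rules work in stages $m=3,4,\dots$. At the start of each stage, all three have opened exactly the same initial segment. Each can therefore compute the words $u_0,u_1,u_2$ selected so far by the three rules.

For $i=1,2$, let $E_i^{(l)}$ be the set of words $v$ of length $l$ such that $u_iv$ is $m$-good. As $l\to\infty$, the probability $P_q(E_i^{(l)})$ increases to $1$ for every $q\in[0,1]$. This follows from the law of the iterated logarithm if $q=\frac12$, and from the strong law otherwise. These probabilities are continuous in $q$. By Dini's theorem, for some $l$ both exceed $\frac12$ for all $q$, so (2) holds with $r=2$.

Choose $h$ so large that $u_0v$ is $m$-good whenever $v$ has length at least $h$ and at least three quarters of its entries are equal. Apply Theorem 3.1, with $\delta=\frac14$, to the next segment of the sequence. Rule $0$ acts as $R_0$. Rules $1$ and $2$ perform the two searches, and select the $l$ positions named, in order, if any are named. Afterwards at least one of the three selected words is $m$-good.

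To end the stage, each rule opens the rest of the segment without selecting, and then selects the next entry.

One of the three rules has an $m$-good word for infinitely many $m$, which proves the inequality. For fair coin tosses each selected subsequence is again a sequence of fair tosses. All three upper limits then equal $1$ almost surely, so the constant is best possible. ∎

**Remarks**

(1) Theorem 3.2 leaves two possible values for $\tau$ when $1/K$ is not an integer, and three when it is. We do not determine in general which value occurs, nor whether the further rule in Theorem 3.1 is necessary. The tables in the proof are very long, and no sharp claim is made for tables of a prescribed length.

(2) Reading out of order is essential. Let $p=\frac12$ and $\epsilon=\lambda/\sqrt n$ with $\lambda>0$ fixed. By Theorem 3.3(a) and the central limit theorem, $\tau$ stays bounded as $n\to\infty$. By (4), a family of $r$ left-to-right rules can reject every table only if $2^r>\lambda\sqrt n$.

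(3) For unequal means, Mavrikiou (2007) works with the exponent $2\epsilon^2+\frac13\epsilon^4e^{\epsilon^2/4}$, the coins having their nominal probabilities. Tables can be constructed with the larger exponent $I(\epsilon)$ because the coins may be shifted. Theorem 3.3(c) shows that no larger exponent is possible when $\frac12\in\mathcal P$, however the table is produced.

(4) Two further ingredients have precedents. Fixing random choices by a union bound over all tables is the method of Erdős (1964). Reading one part of a sequence in order to predict another is a familiar technique for non-monotonic strategies; see Merkle et al. (2006).
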